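\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\pref}{\succ}
\newcommand{\amend}{\Rightarrow}
\newcommand{\reach}{\rightsquigarrow}
\newcommand{\mypara}[1]{\smallskip\noindent\textbf{#1.}\quad}

\title{Amending a Budget by Ranked Votes:\\ Long Agendas with Short Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Budgets are commonly adopted by amending the previous budget, one majority vote at a time. We ask which budgets can be reached this way in the model of Shapiro and Talmon. Voters rank distinct items, possibly with ties, and support an amendment if they rank all that it adds above all that it removes. Every budget along the way must respect the limit.

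With only four voters and polynomially bounded costs, the shortest sequence of amendments between two budgets can be exponentially long. Nevertheless, we prove that reachability is in NP, and indeed NP-complete. We use this to classify the Schwartz budgets, those from which every sequence of amendments can be undone. Recognizing them is $\Pi_2^p$-complete, and one can be found in polynomial time if and only if $\mathrm{P}=\mathrm{NP}$. When votes are partial orders, reachability becomes PSPACE-complete.
\end{abstract}

\section{Introduction}

A legislature seldom chooses among all possible budgets at once. It starts from last year's budget, a member moves to fund some items in place of others, a vote is taken, and the next motion is made against the result. As majorities can cycle, whoever orders the motions may lead the body a long way. As each motion has to be paid for, there are also places to which the body cannot be led.

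Shapiro and Talmon~\cite{ST} give a model in which this can be made precise. Voters rank items of various costs, and one budget \emph{dominates} another if a majority ranks everything funded only by the first above everything funded only by the second. This relation defines the \emph{budgets graph}, which has exponentially many vertices. Their polynomial-time algorithm, SBA, finds a member of its Smith set. Their analysis follows paths of \emph{weak} domination, in which a step is allowed as long as no majority objects. An amendment, however, needs a majority in its favor. We therefore ask:
\begin{quote}
\emph{Which budgets can be reached from a given budget by amendments that pass, and where can this process end up?}
\end{quote}

A sequence of such amendments is called an \emph{agenda}. For votes that are rankings of $m$ distinct items, possibly with ties, we answer as follows.
(1) Agendas can be very long: there are instances with four voters and costs at most $m^2$ in which a budget is reachable, but only by $2^{\Omega(m)}$ amendments (Theorem~\ref{thm:long}).
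(2) Still, reachability always has a certificate of $O(m^3)$ steps, and deciding it is NP-complete (Theorems~\ref{thm:valley} and~\ref{thm:np}, Corollary~\ref{cor:np}).
(3) The budgets at which the process can end up, or among which it can end up cycling with no way out, form the Schwartz set of the budgets graph. Membership in this set is $\Pi_2^p$-complete, and the guarantee of SBA can be strengthened from Smith to Schwartz in polynomial time if and only if $\mathrm{P}=\mathrm{NP}$. Deciding whether some budget admits no amendment at all is $\Sigma_2^p$-complete (Theorem~\ref{thm:schwartz}).
Shapiro and Talmon also allow votes that are partial orders. For these we show that reachability is PSPACE-complete (Theorem~\ref{thm:partial}).

Our main result is the upper bound in (2), which one would not expect in view of (1). To every two items we attach a \emph{reserve}: an amount of unspent money which suffices for trading the first for the second by some agenda, whatever else is funded. Reserves obey a simple recurrence. We prove that every agenda of one-for-one swaps can be replaced by a sequence of such trades in which spending first only falls and then only rises. Such a sequence is short, although a single trade in it may stand for exponentially many votes.

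\subsection{Related Work}

Participatory budgeting is surveyed by Rey et al.~\cite{survey}. Reachability by majority votes is a classical subject~\cite{mckelvey,miller}, as is the Schwartz set~\cite{schwartz}. Sequences of approved changes to the status quo appear as ``democratic action plans'' in Reality-aware Social Choice~\cite{reality}. We are not aware of earlier results on reachability in the budgets graph.

Majority relations over exponentially many outcomes have been studied in other domains. Darmann~\cite{darmann} proves hardness results for Condorcet committees under score-based comparisons; these concern single comparisons rather than paths. Conitzer et al.~\cite{clx} study majority graphs over multi-issue domains. Brandt et al.~\cite{assignment} characterize the top cycle of assignments, which, like the Smith set in~\cite{ST}, is defined by weak paths.

For strict improvements in succinctly given graphs the usual answer is PSPACE-completeness, e.g., for dominance in general CP-nets~\cite{cpnets} and for sink equilibria~\cite{sink}. Closest to our setting is the reconfiguration of subset sums~\cite{itodemaine}. Cardinal et al.~\cite{cardinal} prove it PSPACE-complete when a step changes at most three items and preserves the sum. Our swaps are slides of unlabeled tokens in a digraph, with a bound on the total weight in place of the independence constraint studied in, e.g.,~\cite{sliding}. Theorem~\ref{thm:valley} holds for every digraph, so it also places this sliding problem in NP.

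We borrow several techniques. Passing an occupied vertex by moving its token first is standard for unlabeled tokens (see, e.g.,~\cite{cdp}). Adding derived rules until every peak can be replaced by a valley is the idea of Knuth--Bendix completion~\cite{kb}, and of its version for non-symmetric relations~\cite{birewrite}. Our recurrence is of the kind studied by Knuth~\cite{knuth}. Our profiles use pairs of nearly opposite votes, following McGarvey~\cite{mcgarvey} and the constructions with few voters in~\cite{kmajority}.

\section{Preliminaries}

We recall the basic model of~\cite{ST}. A \emph{proposal} is a set $\PP$ of $m$ items. Each item $a$ has a positive integer cost $c(a)$, given in binary. A \emph{budget} is a set $B\subseteq\PP$, its cost is $c(B)=\sum_{a\in B}c(a)$, and it is \emph{feasible} if $c(B)$ is at most the \emph{limit} $\ell$. We write $B+a$ and $B-a$ for adding and removing an item, and $[t]$ for $\{1,\dots,t\}$.

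Until Section~\ref{sec:partial}, each vote is a \emph{weak ranking} of $\PP$, that is, a linear order with ties. A \emph{ranking} has no ties. ``Above'' always means strictly above, and a \emph{majority} is more than half of all votes.

\begin{definition}[Dominance~\cite{ST}]
A vote \emph{prefers} $B'$ to $B$ if $B'\setminus B\neq\emptyset$ and it ranks every item of $B'\setminus B$ above every item of $B\setminus B'$. The budget $B'$ \emph{dominates} $B$ if a majority prefers $B'$ to $B$.
\end{definition}

In particular, a budget dominates its proper subsets. An item $b$ \emph{beats} an item $a$ if a majority ranks $b$ above $a$. The \emph{swap graph} has vertex set $\PP$ and an arc $a\to b$ whenever $b$ beats $a$. Its arcs thus point in the direction in which money can move.

\section{The Amendment Model}

\begin{definition}[Amendment, agenda]
An \emph{amendment} $B\amend B'$ is a pair of feasible budgets such that $B'$ dominates $B$. An \emph{agenda} of length $t\geq0$ is a sequence $B_0\amend\cdots\amend B_t$. We then say that $B_0$ \emph{reaches} $B_t$, and write $B_0\reach B_t$.
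\end{definition}

As in the budgets graph, the budgets along an agenda may leave any amount of money unspent. In the problem \textsc{Reachability} we are given a proposal, votes, a limit, and feasible budgets $B$ and $B'$, and we ask whether $B\reach B'$.

\begin{definition}[Schwartz budget]
A feasible budget $B$ is \emph{undominated} if there is no amendment $B\amend B'$. It is a \emph{Schwartz budget} if $B\reach B'$ implies $B'\reach B$. A budgeting algorithm is \emph{Schwartz-consistent} if it always returns a Schwartz budget.
\end{definition}

Schwartz budgets are the members of the minimal nonempty sets that no amendment leaves. So they always exist, they include all undominated budgets, and they belong to the Smith set. The output of SBA need not be one of them.

\begin{example}
Let $b_0,b_1,b_2$ cost $1$, let $b_3$ cost $2$, and let $\ell=2$. The votes are $b_0\pref b_1\pref b_2\pref b_3$, \ $b_0\pref b_2\pref b_3\pref b_1$, and $b_0\pref b_3\pref b_1\pref b_2$. SBA funds $b_0$ and then chooses within the cycle $\{b_1,b_2,b_3\}$ by closeness to the previous budget. If that budget is $\{b_0,b_2\}$, then SBA retains it. But $\{b_0,b_2\}\amend\{b_0,b_1\}$, and the latter is undominated: nothing beats $b_0$, and the only item that beats $b_1$ is too expensive to replace it.
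\end{example}

We first reduce agendas to two kinds of steps. Consider an amendment $B\amend(B\setminus Y)+x$ with $Y\subseteq B$ and $x\notin B$. We call it a \emph{swap} if $|Y|=1$ and a \emph{merger} if $|Y|\geq2$.

\begin{lemma}[Additions can wait]\label{lem:wait}
Let $B$ and $B'$ be feasible. Then $B\reach B'$ if and only if $B$ reaches some subset of $B'$ by swaps and mergers.
\end{lemma}

\begin{proof}
A proper subset of $B'$ reaches $B'$ by one amendment, which gives the ``if'' part. For the converse we use induction along the agenda. Suppose that $B$ reaches $A\subseteq C$ by swaps and mergers, and that $C\amend C'$. Let $Y=A\setminus C'$. If $Y=\emptyset$, then $A\subseteq C'$. Otherwise, pick $x\in C'\setminus C$ and notice that $x\notin A$. The majority that prefers $C'$ to $C$ ranks $x$ above all of $Y\subseteq C\setminus C'$. Moreover, $(A\setminus Y)+x$ is a subset of $C'$, hence feasible. So $A\amend(A\setminus Y)+x$ is a swap or a merger.
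\end{proof}

A merger lowers the number of funded items and a swap preserves it. Thus an agenda of swaps and mergers has fewer than $m$ mergers, and it remains to understand long runs of swaps.

\subsection{Reserves}

For items $a,y,b$, let $d(y;a,b)$ be the distance from $c(y)$ to the closed interval with endpoints $c(a)$ and $c(b)$. That is,
\[
d(y;a,b)=\max\bigl\{\,0,\ \ c(y)-\max\{c(a),c(b)\},\ \ \min\{c(a),c(b)\}-c(y)\,\bigr\}.
\]

\begin{definition}[Derivation, reserve]
\emph{Derivations} of ordered pairs of distinct items are binary trees, defined recursively:
(1) An arc $a\to b$ of the swap graph is a derivation of $(a,b)$ of \emph{value} $0$;
(2) For distinct $a,y,b$, a derivation of $(a,y)$ of value $r_1$ and a derivation of $(y,b)$ of value $r_2$ together form a derivation of $(a,b)$ of value $\max\{r_1,r_2\}+d(y;a,b)$.
The \emph{reserve} $\rho(a,b)$ is the least value of a derivation of $(a,b)$, or $\infty$ if there is none.
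\end{definition}

Reserves depend neither on the limit nor on the current budget. By definition, all distinct $a,y,b$ satisfy
\begin{equation}\label{eq:rec}
\rho(a,b)\leq\max\{\rho(a,y),\rho(y,b)\}+d(y;a,b).
\end{equation}

\begin{definition}[Trade]
Let $a\in B$, $b\notin B$, and $B'=B-a+b$. The step from $B$ to $B'$ is a \emph{trade} of $a$ for $b$ if
\[
\max\{c(B),c(B')\}+\rho(a,b)\leq\ell .
\]
\end{definition}

Every swap is a trade, as arcs have reserve $0$.

\begin{example}\label{ex:reserve}
Let the swap graph be the path $a\to x\to u\to b$, with costs $3,5,2,3$ in this order. Then $\rho(a,u)=2$, $\rho(x,b)=1$, and $\rho(a,b)=3$. With $\ell=8$ there is a trade from $\{a,u\}$ to $\{u,b\}$. It is carried out by the agenda $\{a,u\}\amend\{a,b\}\amend\{x,b\}\amend\{u,b\}$, which drops $u$, uses up the whole reserve, and then restores $u$.
\end{example}

\begin{lemma}[Reserves are easy to compute]\label{lem:compute}
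All reserves can be computed in polynomial time.
\end{lemma}

\begin{proof}
The value of a derivation is at least that of each of its subderivations, and it is monotone in their values. Suppose that a pair occurs twice on a path from the root to a leaf. Replacing the upper subderivation by the lower one shrinks the tree and does not raise its value. Hence each finite reserve is attained at depth at most $m^2$. The least values attainable at depth at most $t+1$ are computed from those at depth at most $t$ by trying all triples $(a,y,b)$, and $m^2$ such rounds suffice.
\end{proof}

\begin{lemma}[Trades can be carried out]\label{lem:sound}
If there is a trade from $B$ to $B'$, then $B$ reaches $B'$ by swaps.
\end{lemma}

\begin{proof}
We prove the following by induction on derivations. Suppose that $(a,b)$ has a derivation of value $r$, that $a\in B$, $b\notin B$, $B'=B-a+b$, and that $\mu=\max\{c(B),c(B')\}$ satisfies $\mu+r\leq\ell$. Then $B$ reaches $B'$ by one swap for each leaf of the derivation.

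This is clear for an arc. Otherwise the derivation passes through an item $y$, and $r=\max\{r_1,r_2\}+d(y;a,b)$. We choose an intermediate budget $M$ according to whether $y$ is funded. If $y\notin B$, we first replace $a$ by $y$ and then $y$ by $b$, so that
\begin{equation}\label{eq:free}
M=B-a+y,\qquad c(M)-\mu=c(y)-\max\{c(a),c(b)\}.
\end{equation}
If $y\in B$, we first replace $y$ by $b$ and then $a$ by $y$, so that
\begin{equation}\label{eq:funded}
M=B-y+b,\qquad c(M)-\mu=\min\{c(a),c(b)\}-c(y).
\end{equation}
In both cases each of $B$, $M$, $B'$ costs at most $\mu+d(y;a,b)\leq\ell-\max\{r_1,r_2\}$. Thus the induction hypothesis applies to both replacements.
\end{proof}

\subsection{Reachability is in NP}

Number the items $1,\dots,m$ by nondecreasing cost, breaking ties arbitrarily. A trade of $a$ for $b$ is \emph{upward} if $b$ has the larger number, and \emph{downward} otherwise. A \emph{valley} is a sequence of trades in which all downward trades precede all upward trades. E.g., with $\ell=5$ in Example~\ref{ex:reserve}, there is no trade from $\{a\}$ to $\{b\}$, but $\{a\},\{u\},\{b\}$ is a valley.

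\begin{theorem}\label{thm:valley}
A feasible budget $B$ reaches $B'$ by swaps if and only if there is a valley from $B$ to $B'$. Every valley has at most $m^2/2$ trades.
\end{theorem}

\begin{proof}
Let the \emph{height} of a budget be the sum of the numbers of its items. The heights of budgets with $k$ items lie in an interval of length $k(m-k)\leq m^2/4$. A downward trade lowers the height and an upward trade raises it, which gives the bound on the length. The ``if'' part is Lemma~\ref{lem:sound}.

Assume that $B$ reaches $B'$ by swaps, so that some sequence of trades leads from $B$ to $B'$. Choose one with the fewest trades and, subject to this, with the least total height of its budgets. Suppose that it is not a valley. Then it has consecutive budgets $C,M,C'$, where $M=C-a+b$ results from an upward trade and $C'=M-a'+b'$ from a downward trade. We have $c(C),c(C')\leq c(M)$, and
\begin{equation}\label{eq:peak}
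c(M)+\max\{\rho(a,b),\rho(a',b')\}\leq\ell .
\end{equation}
As $b,a'\in M$ and $a,b'\notin M$, the only possible coincidences among these items are $a'=b$ and $b'=a$. If both hold, then $C=C'$ and both trades can be deleted, a contradiction. Three cases remain. Let $\mu=\max\{c(C),c(C')\}$.

\mypara{First case}
The four items are distinct. Make the two replacements in the opposite order, through $M'=C-a'+b'$. Since $c(M')\leq c(C)\leq c(M)$, both new steps are trades by~\eqref{eq:peak}. The height of $M'$ is less than that of $M$, contradicting our choice.

\mypara{Second case}
Here $a'=b$ and $b'\neq a$. Write $y=b$, so that $M=C-a+y$ and $C'=C-a+b'$. The item $y$ costs at least as much as each of $a$ and $b'$. Hence $d(y;a,b')=c(M)-\mu$, as in~\eqref{eq:free}. By~\eqref{eq:rec} and~\eqref{eq:peak},
\[
\mu+\rho(a,b')\leq c(M)+\max\{\rho(a,y),\rho(y,b')\}\leq\ell .
\]
So a single trade leads from $C$ to $C'$, contradicting our choice.

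\mypara{Third case}
Here $b'=a$ and $a'\neq b$. Write $y=a$, so that $M=C-y+b$ and $C'=C-a'+b$. The item $y$ costs at most as much as each of $a'$ and $b$. Hence $d(y;a',b)=c(M)-\mu$, as in~\eqref{eq:funded}, and
\[
\mu+\rho(a',b)\leq c(M)+\max\{\rho(a',y),\rho(y,b)\}\leq\ell .
\]
Again a single trade leads from $C$ to $C'$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:np}
For weak rankings, \textsc{Reachability} is in NP, with certificates consisting of $O(m^3)$ budgets.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:wait} and Theorem~\ref{thm:valley}, $B\reach B'$ if and only if at most $m$ valleys, separated by mergers, lead from $B$ to a subset of $B'$. A merger is checked by counting votes and adding costs. A trade is checked using Lemma~\ref{lem:compute}.
\end{proof}

The theorem also shows that, for saving money by swaps, local search over trades cannot get stuck while savings are still possible.

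\begin{corollary}
A feasible budget $B$ reaches a cheaper budget by swaps if and only if a single trade makes it cheaper. This can be decided in polynomial time.
\end{corollary}

\begin{proof}
Among items of equal cost, number those of $B$ first. A valley from $B$ to a cheaper budget starts with a downward trade, and with this numbering that trade strictly lowers the cost. The rest follows from Lemmas~\ref{lem:compute} and~\ref{lem:sound}.
\end{proof}

\section{Long Agendas}\label{sec:long}

We show that the agenda itself cannot serve as the certificate, and that NP is the right class. Both constructions use four votes, provided by the next lemma. A \emph{fork} is a digraph $y\leftarrow x\to y'$ and a \emph{join} is a digraph $y\to x\leftarrow y'$.

\begin{lemma}[Four votes]\label{lem:four}
Let $G$ be a digraph on $\PP$ without opposite arcs, with each arc colored red or blue. Suppose that every connected component of each color is a single item, an arc, a fork, or a join. Suppose further that the components of each color are ordered so that, for every join $y\to x\leftarrow y'$ of the other color, the component of $x$ lies strictly between those of $y$ and $y'$. Then we can construct in polynomial time four rankings whose swap graph is $G$, and for which every agenda between two budgets with equally many items consists of swaps.
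\end{lemma}

\begin{proof}
Each color gives two votes, which list its components in the given order and in the reverse order. Within a component, both votes put the heads of the arcs above the tails. The two heads of a fork, and the two tails of a join, appear in opposite orders in the two votes. Thus both votes of a color rank $b$ above $a$ exactly when $a\to b$ is an arc of that color.

A majority has at least three votes, so it includes both votes of some color. Hence $b$ beats $a$ only if $a\to b$ is in $G$. Conversely, an arc $a\to b$ of $G$ is supported by both votes of its color, and by at least one more vote since $b\to a$ is not in $G$.

Suppose that a majority ranks $x$ above two items $y$ and $y'$. Then $y\to x\leftarrow y'$ is a join of some color. Both votes of the other color rank $x$ between $y$ and $y'$, a contradiction. So every amendment removes at most one item, while it adds at least one. The number of items therefore never falls, and it stays the same only in a swap.
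\end{proof}

It is convenient to give the items integer \emph{weights} $w$, possibly negative. The costs are then $c(a)=W+w(a)$, for any integer $W$ that makes them positive, and the limit is the cost of the initial budget. A budget with as many items as the initial one is feasible exactly when it weighs no more than the initial one.

\subsection{Agendas Can Be Exponentially Long}

Fix $r\geq1$. The items are arranged in levels $0,\dots,r$. Level $0$ has three items and the arcs $e_0\to s_0\to\bar e_0$. Level $j\in[r]$ has nine items, $e_j,a_j,x_j,u_j,s_j,\bar u_j,\bar x_j,\bar a_j,\bar e_j$, and ten arcs:
\begin{gather*}
e_j\to a_j\to x_j\to u_j\to e_{j-1},\qquad
\bar e_{j-1}\to s_j\to e_{j-1},\\
\bar e_{j-1}\to\bar u_j\to\bar x_j\to\bar a_j\to\bar e_j .
\end{gather*}
Let $D_j=2r+1-j$, and let $H_0=0$ and $H_j=H_{j-1}+D_j$. The weights are
\[
w(e_j)=H_j,\quad w(a_j)=0,\quad w(x_j)=H_{j-1}+j,\quad w(u_j)=-D_j,\quad w(s_j)=-j,
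\]
and each barred item weighs as much as its unbarred twin. Intuitively, to get past $x_j$ and $\bar x_j$ one needs the saving offered by $s_j$. Getting to $s_j$ takes one pass through the lower levels, and leaving it takes another.

Let $\PP_j$ be the set of items of levels $0,\dots,j$, and let $U_j=\{u_i,\bar u_i: i\in[j]\}$. For $A\subseteq\PP_j$, the \emph{excess} of $A$ is $E_j(A)=w(A)-w(U_j)$. A \emph{move} along an arc replaces its tail, which must be present, by its head, which must be absent.

\begin{definition}[Crossing]
A \emph{$j$-crossing} is a sequence of moves within $\PP_j$, leading from $U_j+e_j$ to $U_j+\bar e_j$, throughout which $E_j\leq H_j$.
\end{definition}

Exchanging barred and unbarred twins, while fixing each $s_i$, preserves the weights and reverses all arcs. The \emph{mirror} of a sequence of moves is obtained by making this exchange and reading the sequence backwards. The mirror of a $j$-crossing is a $j$-crossing.

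\begin{lemma}[Crossings double in length]\label{lem:cross}
For $0\leq j\leq r$ there is a $j$-crossing, and every $j$-crossing has at least $2^{j+1}$ moves.
\end{lemma}

\begin{proof}
Each item of $U_j$ weighs at most $-D_j<-j$, and each other item of $\PP_j$ weighs at least $-j$. By pairing items of $U_j\setminus A$ with items of $A\setminus U_j$, we get two facts about any $A\subseteq\PP_j$.
\begin{itemize}
\item[(a)] If $|A|=|U_j|$, then $E_j(A)\geq0$, with equality only for $A=U_j$. If also $\bar e_j\in A$, then $E_j(A)\geq H_j+D_j$.
\item[(b)] If $|A|=|U_j|+1$, then $E_j(A)\geq-j$. If also $\bar e_j\in A$, then $E_j(A)\geq H_j$, with equality only for $A=U_j+\bar e_j$.
\end{itemize}
The lemma is clear for $j=0$. Let $j\geq1$ and assume it for $j-1$.

\mypara{Existence}
From $U_j+e_j$, move along $e_j\to a_j$ and $u_j\to e_{j-1}$. The excess becomes $0$ and then $D_j+H_{j-1}=H_j$. Perform a $(j-1)$-crossing, during which the excess is at most $D_j+H_{j-1}$. Then move along $\bar e_{j-1}\to s_j$, $a_j\to x_j$, and $x_j\to u_j$. The excess becomes $D_j-j$, $H_j$, and $-j$, and we arrive at $U_j+s_j$. The mirror of this sequence leads on to $U_j+\bar e_j$.

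\mypara{Length}
Consider any $j$-crossing. Call a move \emph{outer} if it uses an arc of level $j$. Split the current set into its \emph{outer part}, the items of level $j$, and its \emph{inner part} $A\subseteq\PP_{j-1}$. The first move is $e_j\to a_j$, as any other move would replace an item of $U_j$ by a heavier item.

Suppose that the outer part is $\{z,u_j,\bar u_j\}$ with $z\in\{a_j,x_j\}$. Then $|A|=|U_{j-1}|$, and the excess is $w(z)+E_{j-1}(A)$. Fact (a) yields the following.
\begin{itemize}
\item No move leaves $\bar e_{j-1}$, since $\bar e_{j-1}\in A$ would give excess at least $H_{j-1}+D_{j-1}>H_j$.
\item The move $\bar u_j\to\bar x_j$ would give excess at least $D_j+H_{j-1}+j>H_j$.
\item The move $u_j\to e_{j-1}$ gives excess $w(z)+E_{j-1}(A)+H_j$. It is possible only if $z=a_j$ and $A=U_{j-1}$.
\end{itemize}
Also, $x_j\to u_j$ is impossible while $u_j$ is present. So if the second outer move were $a_j\to x_j$, no outer move could ever follow it. Hence the second outer move is $u_j\to e_{j-1}$. After it, the outer part is $\{a_j,\bar u_j\}$ and $A=U_{j-1}+e_{j-1}$.

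While the outer part is $\{a_j,\bar u_j\}$, the excess is $D_j+E_{j-1}(A)$, and thus $E_{j-1}(A)\leq H_{j-1}$. By (b), each of the moves $a_j\to x_j$ and $\bar u_j\to\bar x_j$ would give excess at least
\[
D_j+(H_{j-1}+j)-(j-1)>H_j .
\]
So the third outer move leaves $\bar e_{j-1}$, and just before it $A=U_{j-1}+\bar e_{j-1}$, again by (b).

We conclude that every $j$-crossing contains a $(j-1)$-crossing made while the outer part is $\{a_j,\bar u_j\}$. Applying this to its mirror, it also contains a $(j-1)$-crossing made while the outer part is $\{\bar a_j,u_j\}$. These two share no move, and each has at least $2^j$ moves.
\end{proof}

\begin{theorem}\label{thm:long}
For every $r\geq1$ there is an instance with $m=9r+3$ items, four rankings, and costs at most $m^2$, and there are budgets $B\reach B'$ in it, such that every agenda from $B$ to $B'$ has length at least $2^{r+1}$.
\end{theorem}

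\begin{proof}
Color an arc red if its tail is some $e_j$, $\bar e_j$, $x_j$, or $\bar x_j$, and blue otherwise. Apart from single items and arcs, the components are the red forks $s_j\leftarrow\bar e_{j-1}\to\bar u_j$ and the blue joins $u_j\to e_{j-1}\leftarrow s_j$. The red components of $u_j$, $e_{j-1}$, and $s_j$, for $j\in[r]$, are $3r$ distinct components, so each such triple can be listed in this order. Thus Lemma~\ref{lem:four} applies.

Let $B=U_r+e_r$, $B'=U_r+\bar e_r$, and $W=2r+1$. All weights lie between $-2r$ and $H_r\leq2r^2$, so the costs lie between $1$ and $m^2$. The agendas from $B$ to $B'$ are exactly the $r$-crossings, and Lemma~\ref{lem:cross} completes the proof.
\end{proof}

\begin{remark}
By increasing $W$, the ratio between any two costs can be brought arbitrarily close to $1$. With exactly equal costs, however, agendas of polynomial length suffice. Indeed, a pair of finite reserve is then derived with value $0$ along a simple path of the swap graph. By the proof of Lemma~\ref{lem:sound}, each trade in the certificate takes fewer than $m$ swaps.
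\end{remark}

\subsection{Reachability is NP-complete}

\begin{theorem}\label{thm:np}
For weak rankings, \textsc{Reachability} is NP-complete. It is NP-hard already for four rankings.
\end{theorem}

\begin{proof}
Membership is Corollary~\ref{cor:np}. We reduce from \textsc{Partition}, which asks whether positive integers $p_1,\dots,p_t$ of sum $2S$ can be split into two parts of sum $S$. Let $K=2S+1$. Create a \emph{main path} $q_0\to q_1\to q_2\to q_3\to q_4$ with weights $0,S,-K,S,0$. For each $i\in[t]$, create items $\alpha_i$ and $\omega_i$ of weight $0$, and two directed paths from $\alpha_i$ to $\omega_i$, each with two new inner items. On the \emph{early} path these weigh $-p_i$ and then $K$. On the \emph{late} path they weigh $K$ and then $-p_i$.

The underlying graph consists of a path and $6$-cycles. Its arcs therefore split into two matchings, and Lemma~\ref{lem:four} applies. Let $B=\{q_0,\alpha_1,\dots,\alpha_t\}$ and $B'=\{q_4,\omega_1,\dots,\omega_t\}$. An agenda from $B$ to $B'$ moves one token along the main path and, for each $i$, one token along the early or the late path. The total weight must stay at most $0$.

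In such an agenda, a token can be on an item of weight $K$ only while the main token is on $q_2$, since $K>2S$. So while the main token is on $q_1$, all late tokens are still at their starts, and the numbers $p_i$ of the early tokens must sum to at least $S$. While it is on $q_3$, all early tokens are already at their ends, and the numbers of the late tokens must sum to at least $S$. This gives a partition.

Conversely, given a partition, call one part early and the other late. Move the early tokens to their negative items, and then the main token to $q_2$. Next, one token at a time, move the early tokens to their ends and the late tokens to their negative items. Finally, move the main token to $q_4$, and then the late tokens to their ends. The total weight never exceeds $0$.
\end{proof}

\section{Schwartz Budgets}\label{sec:schwartz}

We turn to where amendments can end up. Here Corollary~\ref{cor:np} brings the problems down from polynomial space to the second level of the polynomial hierarchy.

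\begin{lemma}[Upper bounds]\label{lem:upper}
Recognizing Schwartz budgets is in $\Pi_2^p$, and a Schwartz budget can be computed in polynomial time with a $\Sigma_2^p$ oracle.
\end{lemma}

\begin{proof}
A feasible budget $B$ is a Schwartz budget if and only if, for every $C$ and every certificate of $B\reach C$, there is a certificate of $C\reach B$. This is a $\Pi_2^p$ condition.

For the second claim, read budgets as $m$-bit numbers. Call a feasible budget \emph{settled} if it reaches no smaller number. This is a coNP property. The least budget reachable from any feasible budget is settled, so settled budgets exist. The largest one, $B^*$, can be found by binary search with a $\Sigma_2^p$ oracle.

Suppose that $B^*\reach C$, and let $C'$ be the least budget reachable from $C$. Then $C'$ is settled, so $C'\leq B^*$. Also $B^*\reach C'$ and $B^*$ is settled, so $C'\geq B^*$. Hence $C\reach B^*$, and $B^*$ is a Schwartz budget.
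\end{proof}

For the lower bounds we use the following problem. Given a graph $(N,E)$ and integers $q$ and $k$, is there a set of $q$ vertices that contains no $k$-clique? This is \textsc{Generalized Node Deletion}, phrased in terms of the vertices that are kept, and Rutenburg~\cite{rutenburg} proved it $\Sigma_2^p$-complete. Let $\nu=|N|$. We may assume that $2\leq k\leq q\leq\nu$ and $k<\nu$, as the other cases are easy.

The items are the members of $U=N\cup E$, each of cost $1$, and three further items $g,x,z$. With $\kappa=k+\binom k2$, we set
\[
c(g)=|U|+1,\qquad c(x)=c(g)+\kappa,\qquad c(z)=\ell=c(g)+|E|+q .
\]
A feasible budget that contains $g$ contains neither $x$ nor $z$. For $v\in N$, let $I_v$ consist of $v$ and its incident edges. The votes are:
\[
\begin{array}{ll}
\text{two votes for each $v\in N$:} & z\pref I_v\pref x\pref U\setminus I_v\pref g,\\
\text{$2\nu$ votes:} & g\pref z\pref U\pref x,\\
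\text{$4k+2$ votes:} & x\pref g\pref z\pref U.
\end{array}
\]
They come in pairs, and the two votes of a pair list each displayed set in opposite orders. For $Q\subseteq N$ with $|Q|=q$, call $B_Q=\{g\}\cup E\cup Q$ a \emph{standard} budget. It costs exactly $\ell$.

\begin{lemma}[Standard budgets]\label{lem:standard}
If some set of $q$ vertices contains no $k$-clique, then the Schwartz budgets are exactly the budgets $B_Q$ for such sets $Q$, and they are undominated. Otherwise, $\{z\}$ is a Schwartz budget and no budget is undominated.
\end{lemma}

\begin{proof}
A majority consists of at least $2\nu+2k+2$ votes. We record four facts.
\begin{itemize}
\item[(i)] The first two groups of votes form a majority, as $k<\nu$, and they rank $z$ above all of $U+x$.
\item[(ii)] The last two groups form a majority, so $g$ beats $z$ and every item of $U$.
\item[(iii)] Within $U$, an item $y$ beats $y'$ exactly when $y$ is an edge and $y'$ is a vertex. Indeed, the margin of $y$ over $y'$ is $2\,|\{v:y\in I_v\}|-2\,|\{v:y'\in I_v\}|$.
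\item[(iv)] Let $Y\subseteq U$ meet exactly $\tau$ of the sets $I_v$. Then $2(\nu-\tau)+4k+2$ votes rank $x$ above all of $Y+g$. This is a majority exactly when $\tau\leq k$. In that case $|Y|\leq\kappa$, with equality only if $Y$ consists of the vertices and edges of a $k$-clique.
\end{itemize}

A feasible budget without $g$ either equals $\{z\}$ or is dominated by it, by (i). By (ii), $\{z\}\amend\{g\}\amend B_Q$ for every $Q$. So such a budget reaches \emph{every} standard budget. A feasible budget with $g$ reaches \emph{some} standard budget: add items of $U$ until the cost is $\ell$, and then use (iii) to replace vertices by the missing edges.

If $Q$ contains a $k$-clique, then by (iv) the item $x$ can replace $g$ together with the vertices and edges of this clique, at equal cost. So $B_Q$ reaches a budget without $g$.

Conversely, let $B_Q\amend B'$. If $g\in B'$, then the added items are vertices. As $c(B_Q)=\ell$, some item of $U$ is removed, contradicting (iii). So $g$ is removed, and by (ii) the only added item is $x$. Feasibility forces the removal of at least $\kappa$ items of $U$, so by (iv) the set $Q$ contains a $k$-clique. Thus $B_Q$ is undominated exactly when $Q$ contains no $k$-clique.

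If an undominated standard budget exists, then by the above every feasible budget reaches one, which gives the first claim. Otherwise every feasible budget reaches $\{z\}$, which is itself dominated. This gives the second claim.
\end{proof}

\begin{theorem}\label{thm:schwartz}
For weak rankings, the following hold.
\begin{itemize}
\item[(1)] Deciding whether a given budget is a Schwartz budget is $\Pi_2^p$-complete.
\item[(2)] Deciding whether an undominated budget exists is $\Sigma_2^p$-complete.
\item[(3)] A Schwartz budget can be computed in polynomial time with a $\Sigma_2^p$ oracle, but not with an NP oracle unless $\Sigma_2^p=\mathrm{P}^{\mathrm{NP}}$.
\item[(4)] A polynomial-time Schwartz-consistent budgeting algorithm exists if and only if $\mathrm{P}=\mathrm{NP}$.
\end{itemize}
The lower bounds hold already for rankings and polynomially bounded costs.
\end{theorem}

\begin{proof}
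Part (1) follows from Lemma~\ref{lem:upper} and from Lemma~\ref{lem:standard}, applied to the budget $\{z\}$. In part (2), membership is immediate from the definition and hardness follows from Lemma~\ref{lem:standard}.

The upper bound in part (3) is Lemma~\ref{lem:upper}. For the lower bound, take any Schwartz budget of the constructed instance. It is undominated exactly when the graph is a yes-instance, and this can be tested by one NP query.

For part (4), if $\mathrm{P}=\mathrm{NP}$ then $\Sigma_2^p=\mathrm{P}$, and part (3) gives the algorithm. Conversely, run a Schwartz-consistent algorithm on the construction with $k=2$. The graph has an independent set of size $q$ exactly when the output is a standard budget $B_Q$ with $Q$ independent. This can be checked in polynomial time.
\end{proof}

\section{Amendments with Partial Orders}\label{sec:partial}

Shapiro and Talmon~\cite{ST} extend preferences to a vote that is a partial order. Such a vote prefers $B'$ to $B\neq B'$ if
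(1) every item of $B\setminus B'$ is below some item of $B'\setminus B$; and
(2) no item of $B\setminus B'$ is above an item of $B'\setminus B$.
Amendments and agendas are defined as before. Now different voters may accept the same cut for the sake of different additions, so Lemma~\ref{lem:wait} fails. We show that this changes the complexity.

We use the \emph{pebble game} on an acyclic digraph in which each vertex has at most two predecessors. A pebble may be removed at any time. If all predecessors of an unpebbled vertex $v$ are pebbled, then a new pebble may be placed on $v$, or a pebble may be slid to $v$ from a predecessor. Gilbert, Lengauer, and Tarjan~\cite{pebbling} proved that it is PSPACE-complete to decide whether, starting with no pebbles, a given goal vertex can be pebbled using at most $K$ pebbles at a time.

\begin{theorem}\label{thm:partial}
For partial orders, \textsc{Reachability} is PSPACE-complete, even if all costs are $1$ or $2$.
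\end{theorem}

\begin{proof}
An agenda can be guessed one step at a time, so membership follows from Savitch's theorem. For hardness, take a digraph with $\nu\geq2$ vertices, a goal $g$, and a number $K\geq1$.

\mypara{Construction}
For each vertex $v$, and for one extra symbol $v=\bot$, create four \emph{copies} $v^0,\dots,v^3$ of cost $2$. Add an item $s$ of cost $1$, and let $\ell=2K+3$. There are two \emph{private} votes for each vertex, and $2\nu-3$ \emph{common} votes. A majority thus consists of at least $2\nu-1$ votes.

Split the votes into three groups as evenly as possible, so that any two groups form a majority. For every $v$, including $\bot$, the three groups order the copies of $v$ as
\[
v^1\pref v^0\pref v^3\pref v^2,\qquad
v^2\pref v^1\pref v^0\pref v^3,\qquad
v^3\pref v^2\pref v^1\pref v^0 .
\]
So all votes rank $v^1$ above $v^0$, and the swaps $v^1\to v^2\to v^3\to v^0$ all pass. The only other comparisons are the following.
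\begin{itemize}
\item A common vote ranks $s$ above all copies of all vertices.
\item A private vote ranks the copies of $\bot$ above $s$.
\item If $v$ has no predecessors, its private votes rank $s$, and hence the copies of $\bot$, above the copies of $v$.
\item Otherwise, each private vote of $v$ is assigned one predecessor, so that every predecessor is used. It ranks the copies of this predecessor above the copies of $v$.
\end{itemize}
For a set $C$ of vertices, let $\beta(C)=\{v^0:v\in C\}+\bot^0$. We claim that $K$ pebbles suffice if and only if $\beta(\{g\})\reach\beta(\emptyset)$.

\mypara{From a pebbling to an agenda}
We may assume that the pebbling ends in $\{g\}$. It suffices to show that $\beta(C')\reach\beta(C)$ whenever it moves from $C$ to $C'$. If a pebble is removed, then $\beta(C')\subset\beta(C)$ and we are done. Otherwise a vertex $v$ is pebbled, and $C=(C'-v)\cup R$, where $R$ is the set of its predecessors.

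In one amendment to $\beta(C')$, remove $v^0$ and each $p^0$ with $p\in R\cap C'$, and add $s$ and each $p^1$ with $p\in R$. The result costs $2|C|+3\leq\ell$. Consider a common vote or a private vote of $v$. Each removed $p^0$ is below $p^1$, and $v^0$ is below $s$ or below some added $p^1$. No removed item is above an added one. So these $2\nu-1$ votes support the amendment. Next, the $2\nu$ private votes replace $s$ and $\bot^0$ by $\bot^1$. Finally, three swaps return each copy with superscript $1$ to superscript $0$, and we arrive at $\beta(C)$.

\mypara{From an agenda to a pebbling}
Let $\pi(B)$ be the set of vertices that have a copy in $B$. Only copies of $\bot$ are ever ranked above a copy of $\bot$. So every budget $B$ of the agenda contains such a copy, and $|\pi(B)|\leq K$. It suffices to show that, for each amendment $B\amend B'$ of the agenda, the game can go from $\pi(B')$ to $\pi(B)$ with $K$ pebbles.

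If $\pi(B)\subseteq\pi(B')$, we only remove pebbles. Otherwise, let $v\in\pi(B)\setminus\pi(B')$. Each supporter of the amendment ranks some added item above a copy of $v$, and this item is not a copy of $v$. Only the common votes and the two private votes of $v$ make such comparisons. There are just $2\nu-1$ of them, so they are exactly the supporters. It follows that $v$ is unique, and that all its predecessors lie in $\pi(B')$.

Starting from $\pi(B')$, remove the pebbles that are neither in $\pi(B)$ nor on predecessors of $v$. If all predecessors lie in $\pi(B)$, place a pebble on $v$. If not, slide a pebble to $v$ from a predecessor outside $\pi(B)$, and remove any pebble left outside $\pi(B)$. We arrive at $\pi(B)$ without exceeding $K$ pebbles.
\end{proof}

\section{Discussion}

We studied the budgets graph of Shapiro and Talmon as a model of amending a budget. For weak rankings, agendas may have to be exponentially long, yet their effect is captured by mergers and a table of reserves. This determined the complexity of reachability and of Schwartz budgets. For partial orders, there are no short certificates unless $\mathrm{NP}=\mathrm{PSPACE}$. Several questions remain.

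\mypara{Electorates without Ties}
The constructions of Sections~\ref{sec:long} and~\ref{sec:schwartz} use an even number of rankings, and many pairs of items are tied. Adding one fully indifferent vote changes no amendment, so they extend to an odd number of weak rankings. We do not know whether agendas can be exponentially long for an odd number of rankings, where the swap graph is a tournament. The upper bounds hold for every electorate.

\mypara{Few Voters and Small Costs}
The four-vote reduction in Theorem~\ref{thm:np} uses large costs. Taking $q=\nu$ in Section~\ref{sec:schwartz} and asking whether $B_N\reach\{z\}$ gives NP-hardness with small costs, but with many votes. We leave open the case in which both are restricted.

\mypara{Exhaustive Amendments}
A body might admit only motions after which no further item is affordable. Additions then cannot be postponed, and our certificates do not apply.

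\mypara{Quantitative Budgets}
When items come in quantities, the copies of an item must be funded in order. It would be interesting to know whether reserves, and the valleys built from them, extend to this setting.

\end{document}
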